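# Converting Adaptively Selected Gaussian Data into I.I.D. Samples, with Applications to High-dimensional Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Samples gathered by a bandit or active learning rule are dependent, and the usual remedy is an estimator built to tolerate the dependence. We show that, for a class of Gaussian designs, the dependence can be removed from the data themselves.

We consider a linear model with centered Gaussian candidates and Gaussian noise, in which each sample is selected through a linear score. The score and the selection rule may depend arbitrarily on the past and change in every round. Both are logged, and the variance of the score is known. Our procedure, *backward rotation*, turns $n$ such samples into $n$ exactly i.i.d. samples from the unselected model. It works in every dimension, without knowledge of the regression vector or the noise level, and it draws on a reserve of i.i.d. samples. If selection does not lower the second moment of the score and keeps its fourth moment bounded, the expected number of reserve samples used is $O(\sqrt n)$. This order is optimal in the worst case.

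For greedy or Thompson sampling choice among a fixed number of i.i.d. candidates, the reserve can be cut from the data, leaving $n-o(n)$ i.i.d. samples with probability tending to one. For selection above a positive threshold in large batches, the cost is one sample per batch. In both settings, $t$-intervals, knockoffs and the exact asymptotics of the debiased LASSO at linear sparsity carry over from the i.i.d. theory.

## 1 Introduction

Many data sets are assembled by rules that learn as they go. A recommender scores a few candidate items with its current model and shows the best one. A trial enrolls the patients whose predicted benefit clears a threshold. An active learner requests labels where the predicted response is near zero. Each rule sees a candidate through a fitted linear score, and the fit depends on earlier outcomes.

We study this situation in the linear model
$$y_t=\langle x_t,\theta_0\rangle+\varepsilon_t,\qquad \varepsilon_t\sim\mathsf N(0,\sigma^2),\qquad t=1,\dots,n. \tag{1}$$
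The noise $\varepsilon_t$ is independent of $x_t$ and of the past. The vector $x_t\in\mathbb R^p$ is selected from candidates with law $\mathsf N(0,\Sigma)$, where $\Sigma\succ0$.

Deshpande, Javanmard and Mehrabi [DJM23] studied a two-batch version, in which the second batch is drawn conditionally on $\langle x,\widehat\theta^1\rangle$ exceeding a threshold and $\widehat\theta^1$ is fitted on the first. They observed numerically that the debiased LASSO is then biased. Building on [DMST18], they restored asymptotic normality by using predictable weights. Their theorem allows subgaussian designs with unknown covariance. It requires sparsity $o(\sqrt n/\log p)$, and its proof uses the consistency of $\widehat\theta^1$.

Most later work also treats one estimator at a time. There are results in fixed dimension [KDL+21], with logged propensities [HHZ+21, LKW23], with few adaptive coordinates and $n\gg p^2$ [LYG+23], for particular sparse bandit algorithms [DMJX24], and under stability conditions [SZK+26]. Some structure is needed, since general adaptive designs can inflate the error in one coordinate by a factor that grows with $p$ [KDL+21].

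Much more is known for i.i.d. Gaussian designs. Least squares has an exact distribution whenever $n>p$. The LASSO has exact asymptotics, and can be debiased, when $n$, $p$ and the sparsity are proportional [BM12, JM14, MM21, CMW23]. The false discovery rate can be controlled in finite samples [CFJL18]. This gap motivates our question.

*Can adaptively collected data be turned into i.i.d. data while losing almost none of them?*

For Gaussian candidates selected through logged linear scores, we show that they can, provided selection does not lower the second moment of the score. We also need a fourth moment bound and a small i.i.d. reserve, which the last rounds of the data can often supply. The policy need not converge, and no condition is placed on $p$ or $\theta_0$.

### 1.1 What goes wrong without a correction

When $p$ is proportional to $n$, a single adaptive step already makes least squares inconsistent.

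**Proposition 1.1.** *Let $\Sigma=I$, $\sigma=1$, $\theta_0=e_1$ and $p/n\to\gamma\in(0,1/2)$. Draw $n/2$ samples without selection, and let $\widehat\theta^1$ be their least squares estimate. Draw $n/2$ more conditionally on $\langle x,\widehat\theta^1\rangle\ge\varsigma\|\widehat\theta^1\|$, for a fixed $\varsigma>0$. Then there is $c>0$ such that least squares on all $n$ samples satisfies $\mathbb P\{\widehat\theta^{\sf LS}_1\le1-c\}\to1$.*

The proof is in Appendix B. Mikusheva and Sølvsten [MS23] found a related inconsistency in time series with feedback. We will see that in the present example all of the damage is carried by one linear combination of the samples.

## 2 Conversion by rotation

Let $P_0=\mathsf N(0,\Gamma)$ be the law of $z=(x,y)\in\mathbb R^{p+1}$ without selection. It is unknown, since it depends on $\theta_0$ and $\sigma$. A *direction* is a vector $v\in\mathbb R^p$ with $\langle v,\Sigma v\rangle=1$, and the *score* of $z$ is $\xi=\langle v,x\rangle$. Put
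$$c_v=\Gamma\binom v0,\qquad \Gamma_v=\Gamma-c_vc_v^{\sf T}.$$
Under $P_0$ we have $z=\xi c_v+z^\perp$, where $\xi\sim\mathsf N(0,1)$ and $z^\perp\sim\mathsf N(0,\Gamma_v)$ are independent. Selecting on the score changes the law of $\xi$ and leaves that of $z^\perp$ alone.

**Definition 2.1 (Selected matrix).** A random matrix $Z$ with $M$ rows in $\mathbb R^{p+1}$ is *$v$-selected given* a $\sigma$-field $\mathcal G$ if

- $v$, $M$ and the vector $s\in\mathbb R^M$ of row scores are $\mathcal G$-measurable, and
- given $\mathcal G$, the rows of $Z-sc_v^{\sf T}$ are i.i.d. $\mathsf N(0,\Gamma_v)$.

**Definition 2.2 (Score-adaptive data).** The samples $z_t=(x_t,y_t)$ are *score-adaptive* if they are adapted to a filtration $(\mathcal F_t)$ and, for each $t$, there are an $\mathcal F_{t-1}$-measurable direction $v_t$ and law $\nu_t$ such that

- $\xi_t=\langle v_t,x_t\rangle$ has law $\nu_t$ given $\mathcal F_{t-1}$, and
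- $z_t$ is $v_t$-selected given $\mathcal F_{t-1}$ and $\xi_t$.

The analyst observes $(z_t,v_t,\nu_t)_{t\le n}$. We write $\kappa_t=\int\xi^2\,d\nu_t(\xi)$.

The definition covers every rule that draws fresh i.i.d. candidates and chooses among them using only their scores, the past and external randomness. The direction may come from any algorithm. The analyst needs $\Sigma$ only to normalize $v_t$ and compute $\nu_t$.

**Definition 2.3 (Conversion).** Consider a randomized procedure that either returns a matrix or reports failure. It is a *$\delta$-conversion of size $N$* if it fails with probability at most $\delta$ and the following holds. On an extension of the probability space there is a matrix $Z^*$ with $N$ rows, i.i.d. $P_0$ given $N$, that equals the output whenever the procedure does not fail.

Our procedures take orthonormal linear combinations of rows. This preserves model (1) and does not require $\theta_0$.

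**Lemma 2.4 (Rotation).** *Let $Z$ be $v$-selected given $\mathcal G$, with scores $s$. Let $O$ be a $\mathcal G$-measurable $N\times M$ matrix with $OO^{\sf T}=I_N$. Then $OZ$ is $v$-selected given $\mathcal G$, with scores $Os$.*

*Suppose further that $v$ and $N$ are measurable for some $\mathcal F\subseteq\mathcal G$, and that $Os\sim\mathsf N(0,I_N)$ given $\mathcal F$. Then, given $\mathcal F$, the rows of $OZ$ are i.i.d. $P_0$.*

It therefore suffices to steer the observed scores $s\in\mathbb R^M$ to a Gaussian target $s'\in\mathbb R^N$. This is possible when
$$\big(M\ge N\text{ and }\|s'\|=\|s\|\big)\qquad\text{or}\qquad\big(M>N\text{ and }\|s'\|\le\|s\|\big). \tag{2}$$
If $M>N$, pad $s'$ to length $M$ with the entry $(\|s\|^2-\|s'\|^2)^{1/2}$ followed by zeros. Take the Householder reflection that sends $s$ to the padded vector. We write $O(s,s')$ for its first $N$ rows.

We develop this idea as follows.

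1. Section 3 treats policies that change direction in every round. Theorem 3.1 gives an exact conversion, and Theorem 3.5 shows that its cost is optimal in the worst case.
2. Section 4 treats batches, including the Gaussian model of [DJM23].
3. Section 5 derives confidence intervals, tests and LASSO asymptotics.
4. Section 6 allows several scores per round.

Several ingredients are classical. Comparison of linear normal experiments with fixed designs goes back to Hansen and Torgersen [HT74], and sequential experiments were compared by Greenshtein [Gre96]. Row rotations underlie rotation tests [Lan05]. Our backward induction is modeled on Lindeberg's replacement argument, with the replacement carried out on the data.

The closest earlier method is replay by rejection sampling [LCLW11], which also extracts clean samples from a log but generally discards a constant fraction. Nair and Janson [NJ23] obtain exact randomization tests from a known policy. Manikantan and Bhattacharjee [MB26] study the spectrum of the design in Gaussian bandits. We are not aware of an earlier conversion that keeps almost all of a fully adaptive sample.

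**Notation.** We write $\|\cdot\|$ for the Euclidean or operator norm, $u_+=\max(u,0)$, $u_-=(-u)_+$ and $\Omega=\Sigma^{-1}$. The standard normal density and distribution function are $\phi$ and $\Phi$, and $\zeta,\zeta_i$ denote standard normal variables. The $\chi^2_m$ density, extended by zero to $\mathbb R$, is $f_m$.

## 3 Conversion of fully sequential data

Lemma 2.4 needs a group of rows with a common direction, whereas $v_t$ may change in every round. We create such groups by moving backward in time.

Suppose rounds $t+1,\dots,n$ have been converted into a *pool* of $m$ i.i.d. rows that is independent of $\mathcal F_t$. An i.i.d. pool is selected in every direction, and in particular in $v_t$. After appending $z_t$, only one scalar has the wrong law. The sum of squared scores is $\xi_t^2+\chi^2_m$, and it should be $\chi^2_{m+1}$.

By (2), changing this sum costs at least one row, so we cannot afford to change it in every round. However, the two laws are within $O(m^{-1/2})$ in total variation, so a change is rarely needed. If $\kappa_t\ge1$, the expected increase is also $O(m^{-1/2})$, and a decrease of any size costs a single row.

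### 3.1 Constructing the converted sample

A *reserve* is a sequence of i.i.d. $P_0$ rows independent of $\mathcal F_n$. We first take it to be infinite and count the rows that are read. Fix a target yield $\lambda\in(0,1]$. The main case is $\lambda=1$.

**Backward rotation.** Start the pool with three reserve rows. For $t=n,n-1,\dots,1$, let $m$ be the size of the pool, compute all scores in direction $v_t$, and do the following.

1. Append $z_t$ to the pool, and let $S$ be the sum of squared scores.
2. Define
$$f(u)=\int f_m(u-\xi^2)\,d\nu_t(\xi),\qquad g=\lambda f_{m+1}+(1-\lambda)f_m,\qquad H_\pm(u)=\int_0^u(f-g)_\pm .$$
With probability $\min\{1,g(S)/f(S)\}$ set $S'=S$. Otherwise set $S'=H_-^{-1}(H_+(S))$, using the generalized inverse.
3. Draw $L_t\in\{0,1\}$, equal to $1$ with probability $\lambda f_{m+1}(S')/g(S')$. Draw $s'$ uniformly from the sphere of radius $\sqrt{S'}$ in $\mathbb R^{m+L_t}$.
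4. If $S'\ne S$, append reserve rows, at least one, until the sum of squared scores is at least $S'$.
5. Let $s$ be the current score vector, and multiply the pool on the left by $O(s,s')$.

Return the final pool without its last three rows.

Step 4 ensures that (2) holds. When $\lambda=1$, every $L_t$ equals one.

### 3.2 Distributional characterization and cost

**Theorem 3.1 (Exact conversion).** *Let the data be score-adaptive with $\mathbb E\xi_t^4\le\mu$ for all $t$, and let an infinite reserve be available. The following hold for all $n,p,\theta_0,\sigma$ and $\lambda\in(0,1]$.*

*(i) Backward rotation returns $N\sim\mathrm{Bin}(n,\lambda)$ rows, and given $N$ they are exactly i.i.d. $P_0$.*

*(ii) The number $R$ of reserve rows that it reads satisfies*
$$\mathbb ER\le\sum_{t=1}^n\mathbb E(\lambda-\kappa_t)_+\;+\;4(\mu+3)\sqrt{n/\lambda}. \tag{3}$$

*In particular, if $\kappa_t\ge1$ for all $t$, then $n$ adaptive samples and at most $4(\mu+3)\sqrt n$ reserve samples on average produce $n$ i.i.d. samples.*

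The proof is in Appendix A. A holdout set that the policy never sees can serve as the reserve. The reserve can also be cut from the end of the data. Let $\nu_t^{\rm sym}$ be the law of $\pm\xi$, where $\xi\sim\nu_t$ and the sign is a fair coin.

**Corollary 3.2 (No external samples).** *Let the data be score-adaptive with $\mathbb E\xi_t^4\le\mu$ and $\kappa_t\ge\lambda$ for all $t$, where $\lambda\in(0,1]$. Suppose that $\nu_t^{\rm sym}\ge\omega\,\mathsf N(0,1)$, as measures, in the last $\ell$ rounds, for a known $\omega>0$. Then the data alone admit a $\delta$-conversion of size $N\sim\mathrm{Bin}(n-\ell,\lambda)$ with*
$$\delta=\frac{4(\mu+3)\sqrt{n/\lambda}}{\omega\,\ell}.$$

**Example 3.3 (Gaussian bandits).** In each round, $K\ge2$ i.i.d. candidates arrive, and the policy takes the one that maximizes $\langle x,\widetilde\theta_t\rangle$. The vector $\widetilde\theta_t$ may be a LASSO fit, a posterior draw as in Thompson sampling, or any other function of the past and external randomness. Uniform exploration with a predictable probability is also allowed.

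The hypotheses of Corollary 3.2 hold with $\lambda=1$, $\mu=3K$ and $\omega=K2^{1-K}$. For fixed $K$ and $\sqrt n\ll\ell\ll n$, we obtain $N=n-o(n)$ and $\delta\to0$, uniformly over the dimension and the policy.

By comparison, sign flips and rejection sampling alone keep a fraction $\omega$ of greedy samples, which is below two percent when $K=10$. For $K=2$ we have $\omega=1$, reflecting a known property of the skew-normal law [Azz85].

**Remark 3.4 (Unlogged selection rules).** If only the normalized directions are logged, add $\xi_t$ to $\mathcal F_{t-1}$ and let $\nu_t$ be the point mass at $\xi_t$. Theorem 3.1 then applies with $\kappa_t=\xi_t^2$.

### 3.3 Optimality

An *exact converter* is any randomized procedure that sees the data, reads reserve rows one at a time, stops almost surely, and returns $N$ rows that are i.i.d. $P_0$ given $N$. This must hold for every $\theta_0$, and the law of $N$ must not depend on $\theta_0$. The procedure may use $\Sigma$ and $\sigma$, and it need not be linear.

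**Theorem 3.5 (Lower bounds).** *Let $p\ge2$. At every $\theta_0$, the following hold.*

*(i) For any deterministic laws $\nu_1,\dots,\nu_n$ with finite second moments, there are deterministic directions for which every exact converter satisfies*
$$\mathbb EN\le\sum_{t=1}^n\min(1,\kappa_t)+\mathbb ER.$$

*(ii) If the direction is fixed and each $\nu_t$ is uniform on $\{-1,1\}$, every exact converter with $N=n$ has $\mathbb ER\ge0.4\sqrt n$.*

For $\lambda=1$, part (i) shows that the first term of (3) is necessary, including its constant. Part (ii) shows that the order of the second term is necessary even when $\kappa_t=1$. When $\kappa_t=\lambda<1$ for all $t$, part (i) shows that the yield $\lambda n$ is asymptotically the best possible with $o(n)$ reserve rows.

## 4 Data collected in batches

Suppose the samples arrive in batches of sizes $n_1,\dots,n_B$. Batch $j$ has a direction $v_j$ determined by the earlier history. We assume that the batch is $v_j$-selected given that history and its own score vector $s_j$.

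No reserve is needed in this case. Fix $N_j\le n_j-1$ and draw $s_j'\sim\mathsf N(0,I_{N_j})$ independently. Report failure if $\|s_j'\|>\|s_j\|$ for some $j$. Otherwise multiply batch $j$ by $O(s_j,s_j')$ and stack the results. A batch drawn without selection may be kept whole.

**Theorem 4.1.** *This procedure is a $\delta$-conversion of size $\sum_jN_j$, with $\delta=\sum_j\mathbb P\{\|s_j'\|>\|s_j\|\}$.*

*Suppose that, given the history, batch $j$ is drawn i.i.d. conditionally on $\langle v_j,x\rangle\ge\varsigma_j$, where $\varsigma_j\ge\varsigma>0$. Then the choice $N_j=n_j-1$ gives $\delta\le\sum_je^{-cn_j}$, where $c>0$ depends only on $\varsigma$.*

The procedure does not use the law of the selected scores. If unlabeled candidates are available, it does not use $\Sigma$ either: take $s_j'$ to be the scores of fresh candidates, and note that rescaling $v_j$ leaves $O(s_j,s_j')$ unchanged.

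**Revisiting the example of [DJM23].** Their simulation has $p=600$, two batches of size $500$, and a threshold of one standard deviation. Theorem 4.1 turns these $1000$ samples into $999$ i.i.d. samples, with failure probability below $10^{-45}$. This holds for every $\theta_0$ and every nonzero intermediate estimate.

**Remark 4.2.** A hard positive threshold has $\omega=0$, so Corollary 3.2 does not apply to it. Suppose, however, that such a policy is frozen during its last $\ell$ rounds. Theorem 4.1 then supplies $\ell-1$ reserve rows for the earlier rounds. By Markov's inequality, the combined procedure fails with probability at most $\mathbb ER/\ell+e^{-c\ell}$.

## 5 Statistical inference

Let $(\widetilde X,\widetilde y)$ be the output of a $\delta$-conversion of deterministic size $N$. Failure is observed, and in that case we *abstain*: we report the whole line as a confidence set and reject no hypothesis.

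**Corollary 5.1 (Transfer).** *Apply any procedure to the converted sample, abstaining on failure. Its miscoverage probability, type I error and false discovery rate are at most their values on $N$ i.i.d. samples. The law of its output is within $\delta$, in total variation, of the law on $N$ i.i.d. samples.*

This follows directly from Definition 2.3, since abstaining makes none of these errors. The failure probability therefore affects power but not validity.

We call a sequence of conversions *lossless* if $N/n\to1$ and $\delta\to0$. Example 3.3 with fixed $K$ gives such a sequence. So does the threshold case of Theorem 4.1 when $\varsigma$ is fixed and $\min_jn_j/\log n\to\infty$.

**Confidence intervals.** If $N>p$, the classical $t$-interval for $\theta_{0,a}$ computed from $(\widetilde X,\widetilde y)$ has coverage at least $1-\alpha$. For an i.i.d. Gaussian design, $(X^{\sf T}X)^{-1}_{aa}$ has the law of $\Omega_{aa}/\chi^2_{N-p+1}$. Hence, under a lossless conversion with $p/n\to\gamma<1$, the half-length is
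$$(1+o_P(1))\,\Phi^{-1}(1-\alpha/2)\,\sigma\sqrt{\frac{\Omega_{aa}}{n-p}}.$$
This is the half-length for $n$ i.i.d. samples. It is attained in the setting of Proposition 1.1, where uncorrected least squares is inconsistent.

**Hypothesis testing at any sparsity.** Suppose $\Sigma$ is known, and consider the hypothesis $\theta_{0,a}=b$. Let $r$ be the residual of a LASSO regression, with positive penalty, of $\widetilde y-b\widetilde Xe_a$ on the other columns. Set
$$T=\frac{\langle\widetilde X\Omega e_a,r\rangle}{\sqrt{\Omega_{aa}}\,\|r\|}.$$
In an i.i.d. sample, $X\Omega e_a/\sqrt{\Omega_{aa}}$ is standard Gaussian and independent of the other columns and the noise. Under the hypothesis it is thus independent of $r$, so $T\sim\mathsf N(0,1)$. This argument is from [LKJR22]; see also [CMW23]. By Corollary 5.1, rejecting when $|T|>\Phi^{-1}(1-\alpha/2)$ has level at most $\alpha$ for all $n$, $p$ and $\theta_0$.

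**The debiased LASSO at linear sparsity.** Let $\Sigma=I$ and $p/n\to\gamma\in(0,\infty)$, with $\sigma>0$ fixed. Suppose the empirical law of the entries of $\sqrt n\,\theta_0$ converges, weakly and in second moment, to that of a variable $\Theta$ with $\mathbb P\{\Theta\ne0\}>0$. For fixed $\rho>0$, define
$$\widehat\theta^{\sf L}=\arg\min_\theta\Big\{\frac1{2N}\|\widetilde y-\widetilde X\theta\|^2+\frac{\rho}{\sqrt N}\|\theta\|_1\Big\},\qquad
\widehat\theta^{\sf d}=\widehat\theta^{\sf L}+\frac{\widetilde X^{\sf T}(\widetilde y-\widetilde X\widehat\theta^{\sf L})}{N-\|\widehat\theta^{\sf L}\|_0}.$$
Let $\eta(\cdot\,;\vartheta)$ denote soft thresholding at level $\vartheta$, and take $\zeta$ independent of $\Theta$. Let $(\tau,\vartheta)$ be the positive solution of
$$\tau^2=\sigma^2+\gamma\,\mathbb E\big(\eta(\Theta+\tau\zeta;\vartheta)-\Theta\big)^2,\qquad
\rho=\vartheta\big(1-\gamma\,\mathbb P\{|\Theta+\tau\zeta|>\vartheta\}\big).$$

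**Corollary 5.2.** *Under these assumptions and a lossless conversion, the following hold weakly in probability:*
$$\frac1p\sum_{a=1}^p\delta_{\sqrt n(\theta_{0,a},\,\widehat\theta^{\sf L}_a)}\to\mathrm{Law}\big(\Theta,\eta(\Theta+\tau\zeta;\vartheta)\big),\qquad
\frac1p\sum_{a=1}^p\delta_{\sqrt n(\theta_{0,a},\,\widehat\theta^{\sf d}_a)}\to\mathrm{Law}(\Theta,\Theta+\tau\zeta).$$
*Here $\delta_u$ denotes the point mass at $u$.*

For $N$ i.i.d. samples, the first limit is [BM12, Theorem 1.5] and the second is the standard Gaussian design result of [JM14]; see also [MM21]. Corollary 5.1 transfers both. The number of nonzero coefficients may be proportional to $n$, and $\tau$ is the same as without adaptivity.

**Multiple testing.** For i.i.d. rows with a known covariate law, the model-X knockoff+ filter controls the false discovery rate at its nominal level [CFJL18]. When $\Sigma$ is known, it does so on the converted sample as well, for every $n$ and $p$.

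## 6 Implementation and extensions

### 6.1 Computation

Each round of backward rotation computes one score vector and applies one reflection. The total linear algebra cost is $O((n^2+R)p)$. The rest is one-dimensional integration and sampling, which our statements treat as exact. The batch procedure costs $O(np)$.

### 6.2 Several scores per round

Definitions 2.1 and 2.2 extend to $k$ scores. Replace $v_t$ by a matrix $V_t\in\mathbb R^{p\times k}$ with $V_t^{\sf T}\Sigma V_t=I_k$, and set $\xi_t=V_t^{\sf T}x_t$. Let $\kappa_t$ be the smallest eigenvalue of $\int\xi\xi^{\sf T}d\nu_t$.

**Theorem 6.1.** *Let the data be score-adaptive with $k$ scores, and let $n\ge2$. Suppose that $\kappa_t\ge\kappa_0>0$ and $\int\|\xi\|^4d\nu_t\le\mu$ almost surely. Given an infinite reserve, there is an exact converter with $N=n$, using neither $\theta_0$ nor $\sigma$, such that*
$$\mathbb ER\le\sum_{t=1}^n\mathbb E(1-\kappa_t)_++C\sqrt{n\log n}.$$
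*The constant $C$ depends only on $k$, $\kappa_0$ and $\mu$.*

The proof is in Appendix C.

### 6.3 Concluding remarks

For the policies in Example 3.3 and the threshold case of Theorem 4.1, inference after adaptive collection reduces to inference from an i.i.d. sample of essentially the same size.

The reduction relies on centered Gaussian candidates, Gaussian noise and logged scores. It does not cover the subgaussian designs or the autoregressions of [DJM23]. Nor does it cover rules such as LinUCB, whose index is not a function of a few linear scores. We leave these cases open. We also do not know whether the reserve can be avoided for hard thresholds whose direction changes until the last round.

## A Proofs of Sections 2 and 3

### A.1 Technical preliminaries

We use Lorden's inequality [Lor70], combined with Wald's identity. Let $U_i\ge0$ be i.i.d. with $0<\mathbb EU_1^2<\infty$. For $b\ge0$, the first $J$ with $U_1+\dots+U_J>b$ satisfies
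$$\mathbb EJ\le\frac b{\mathbb EU_1}+\frac{\mathbb EU_1^2}{(\mathbb EU_1)^2}. \tag{4}$$
We also use the elementary bound
$$\mathbb E\frac1{1+\mathrm{Bin}(j,q)}\le\frac1{(j+1)q}. \tag{5}$$

**Lemma A.1.** *Let $m\ge3$, and let $\nu_t$ have second moment $\kappa$ and fourth moment $\mu_4$. If $S$ has density $f$, then the variable $S'$ of Step 2 has density $g$, and*
$$\mathbb P\{S'\ne S\}\le\frac{\kappa+1}{2\sqrt m},\qquad \mathbb E(S'-S)_+\le(\lambda-\kappa)_++\frac{\mu_4+3}{2\sqrt m}.$$

*Proof.* The accepted part of $S$ has subdensity $\min(f,g)$. The rejected part has subdensity $(f-g)_+$ and mass $d=\frac12\|f-g\|_{L^1}$. Given rejection, $H_+(S)$ is uniform on $[0,d]$, so on this event $S'$ has subdensity $(f-g)_-$. The two parts of the law of $S'$ add up to $g$.

Let $F$ and $G$ be the distribution functions of $f$ and $g$. Up to a null set, $S\le u<S'$ holds exactly when $S$ is rejected and $H_-(u)<H_+(S)\le H_+(u)$. Hence
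$$\mathbb E(S'-S)_+=\int(H_+-H_-)_+=\int(F-G)_+. \tag{6}$$

The density $f_m$ is absolutely continuous and unimodal. With $a=m/2-1$, its maximum is $a^ae^{-a}/(2\,a!)$. Stirling's lower bound gives
$$\|f_m'\|_{L^1}=2\max f_m\le(\pi(m-2))^{-1/2}\le m^{-1/2}.$$

Now $f$ and $g$ are averages of translates of $f_m$. The shifts are $\xi^2$ and $L\zeta^2$ respectively, where $L\sim\mathrm{Bernoulli}(\lambda)$ is independent of $\zeta$. Therefore $\|f-g\|_{L^1}\le(\kappa+\lambda)/\sqrt m$, which gives the first bound.

Let $F_m$ be the $\chi^2_m$ distribution function. For $b\ge0$, Taylor's formula gives
$$\|F_m(\cdot-b)-F_m+bf_m\|_{L^1}\le\frac{b^2}{2\sqrt m}.$$
Averaging over the two shifts,
$$\|F-G-(\lambda-\kappa)f_m\|_{L^1}\le\frac{\mu_4+3\lambda}{2\sqrt m}.$$
Together with (6), this gives the second bound. ∎

### A.2 Proof of Lemma 2.4

Write $Z=sc_v^{\sf T}+Z^\perp$, so that $OZ=(Os)c_v^{\sf T}+OZ^\perp$. Given $\mathcal G$, the matrix $O$ is fixed and has orthonormal rows. The rows of $OZ^\perp$ are therefore i.i.d. $\mathsf N(0,\Gamma_v)$, which is the first claim.

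This conditional law depends only on $v$ and $N$, which are $\mathcal F$-measurable. So $OZ^\perp$ is independent of $Os$ given $\mathcal F$. If $Os$ is standard Gaussian given $\mathcal F$, the rows of $OZ$ are i.i.d. centered Gaussian with covariance $c_vc_v^{\sf T}+\Gamma_v=\Gamma$. ∎

### A.3 Proof of Theorem 3.1

Consider the moment when rounds $n,\dots,t+1$ have been processed. We prove the following by backward induction on $t$.

> $(\mathrm I_t)$ Given $\mathcal F_t$, the labels $L_{t+1},\dots,L_n$ are i.i.d. Bernoulli$(\lambda)$. Given $\mathcal F_t$ and these labels, the pool rows and the unread reserve rows are jointly i.i.d. $P_0$.

Statement $(\mathrm I_n)$ holds by the definition of the reserve.

Assume $(\mathrm I_t)$. The labels, the pool and the unread reserve are then jointly independent of $\mathcal F_t$. Let $\mathcal F$ be generated by $\mathcal F_{t-1}$ and these labels. Given $\mathcal F$, the pool size $m=3+\sum_{i>t}L_i$ and the pair $(v_t,\nu_t)$ are fixed. Moreover, $z_t$ has the law in Definition 2.2 and is independent of the pool and the unread reserve.

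It follows that $S$ has density $f$ given $\mathcal F$. By Lemma A.1, $S'$ has density $g$. Step 3 draws the mixture component of $g$ from its conditional law given $S'$. Hence $L_t\sim\mathrm{Bernoulli}(\lambda)$ given $\mathcal F$, and $S'\sim\chi^2_{m+L_t}$ given $\mathcal F$ and $L_t$. Thus $s'$ is standard Gaussian given $\mathcal F$ and $L_t$.

Let $\mathcal G$ be generated by $\mathcal F$, the fresh randomness of Steps 2 and 3, and the $v_t$-scores of $z_t$, the pool and all unread reserve rows. Steps 2–4 use the rows only through their scores. So the enlarged pool after Step 4 is $v_t$-selected given $\mathcal G$, and $O(s,s')$ is $\mathcal G$-measurable. By Lemma 2.4, the new pool is i.i.d. $P_0$ given $\mathcal F$ and $L_t$.

Let $J_t$ be the number of reserve rows read in Step 4. Given $\mathcal F$, $z_t$, the old pool and the fresh randomness, $J_t$ is a finite stopping time of an i.i.d. sequence. The rows after it are therefore i.i.d. $P_0$ and independent of $\mathcal F$, $L_t$ and the new pool. This proves $(\mathrm I_{t-1})$. Statement $(\mathrm I_0)$ gives part (i).

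For part (ii), put $\mu_{4,t}=\int\xi^4d\nu_t$. Apply (4) with $U_i=\zeta_i^2$, then Lemma A.1 and $\kappa_t\le(1+\mu_{4,t})/2$:
$$\begin{aligned}
\mathbb E[J_t\mid\mathcal F]&\le\mathbb E[(S'-S)_+\mid\mathcal F]+3\,\mathbb P\{S'\ne S\mid\mathcal F\}\\
&\le(\lambda-\kappa_t)_++\frac{5(\mu_{4,t}+3)}{4\sqrt m}.
\end{aligned} \tag{7}$$
The size $m$ is independent of $\mu_{4,t}$. By Jensen's inequality and (5), $\mathbb Em^{-1/2}\le(\lambda(n-t+1))^{-1/2}$. Summing over $t$ and adding the three initial rows,
$$\mathbb ER\le3+\sum_t\mathbb E(\lambda-\kappa_t)_++\tfrac52(\mu+3)\sqrt{n/\lambda}.$$
This implies (3). ∎

### A.4 Proofs of Corollary 3.2 and Example 3.3

In each of the last $\ell$ rounds, multiply $z_t$ by an independent fair sign. The result is $v_t$-selected, with score law $\nu_t^{\rm sym}$. Accept it with probability $\omega\,d\mathsf N(0,1)/d\nu_t^{\rm sym}$, evaluated at its score.

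Given the past, acceptance has probability exactly $\omega$, and an accepted row has law $P_0$. So the number of accepted rows is $A\sim\mathrm{Bin}(\ell,\omega)$, independent of $\mathcal F_{n-\ell}$. Given $A$ and $\mathcal F_{n-\ell}$, these rows are i.i.d. $P_0$.

For the analysis, extend them by independent rows to an infinite reserve. This reserve is independent of $A$ and $\mathcal F_{n-\ell}$. Let $Z^*$ be the output of backward rotation on the first $n-\ell$ rounds with this reserve. The actual procedure returns $Z^*$ unless $R>A$, in which case it reports failure. By independence, Markov's inequality and (5),
$$\mathbb P\{R>A\}\le\mathbb ER\cdot\mathbb E\frac1{A+1}\le\frac{\mathbb ER}{\omega\ell}.$$
The corollary now follows from (3).

In Example 3.3, the selected score has density $K\Phi^{K-1}\phi\le K\phi$, so its fourth moment is at most $3K$. Its symmetrized density is $w\phi$, where
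$$w(u)=\tfrac K2\big(\Phi(u)^{K-1}+\Phi(-u)^{K-1}\big).$$
By convexity, $w$ is nondecreasing in $|u|$, so $w\ge w(0)=K2^{1-K}$. Chebyshev's association inequality gives $\kappa_t=\mathbb E[\zeta^2w(\zeta)]\ge1$. All three bounds also hold for $\mathsf N(0,1)$, and hence under uniform exploration. If $\widetilde\theta_t=0$, we take the choice to be uniform and the direction to be arbitrary. ∎

### A.5 Proof of Theorem 3.5

Choose directions $v,v'$ with $\langle v,\Sigma v'\rangle=0$. In part (i), use $v$ in rounds with $\kappa_t\le1$ and $v'$ in the others. Then $\mathbb E\langle v,x_t\rangle^2=\min(1,\kappa_t)$. In part (ii), let $v$ be the fixed direction. We may assume $\mathbb ER<\infty$.

Summing over the data and the reserve rows that are read, define
$$Q=\sum_i\langle v,x_i\rangle^2,\qquad U=\sum_i\langle v,x_i\rangle\big(y_i-\langle x_i,\theta_0\rangle\big).$$
Both are integrable under $\theta_0$. Define $\widetilde Q$ and $\widetilde U$ in the same way from the output.

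The likelihood ratio of $\theta_0+\beta v$ against $\theta_0$, for everything the converter sees, is $\exp\{(\beta U-\beta^2Q/2)/\sigma^2\}$. By exactness, the likelihood ratio of the output has the same form with $\widetilde U$ and $\widetilde Q$. The second ratio is the conditional expectation of the first given the output. Jensen's inequality gives
$$\beta\widetilde U-\frac{\beta^2}2\widetilde Q\ \ge\ \beta\,\mathbb E[U\mid\text{output}]-\frac{\beta^2}2\,\mathbb E[Q\mid\text{output}].$$
Letting $\beta\to\infty$ along the integers, we obtain
$$\widetilde Q\le\mathbb E[Q\mid\text{output}]\quad\text{almost surely}. \tag{8}$$

Let $Q_R$ be the part of $Q$ that comes from the reserve. Wald's identity gives $\mathbb EQ_R=\mathbb ER$. Since $\mathbb E\widetilde Q=\mathbb EN$, taking expectations in (8) proves (i).

In part (ii), $Q=n+Q_R$, so (8) gives $(\widetilde Q-n)_+\le\mathbb E[Q_R\mid\text{output}]$. Since $\widetilde Q\sim\chi^2_n$, Stirling's formula yields
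$$\mathbb ER\ge\mathbb E(\chi_n^2-n)_+=2nf_n(n)\ge\sqrt{n/\pi}\,e^{-1/(6n)}\ge0.4\sqrt n.\qquad∎$$

## B Proofs for batched data

### B.1 Proof of Theorem 4.1

Define an ideal procedure as follows. Whenever $\|s_j'\|>\|s_j\|$, it appends independent $P_0$ rows to batch $j$ until (2) holds, and then rotates.

By Lemma 2.4, its output for batch $j$ is i.i.d. $P_0$ given the earlier history and all randomness used on earlier batches. These determine the earlier outputs, so the stacked output is i.i.d. $P_0$. The ideal and actual procedures agree unless the latter fails. A union bound proves the first claim.

For threshold selection, raising a positive threshold makes $\xi^2$ stochastically larger, so we may take $\varsigma_j=\varsigma$. For $0<u<1/2$, Chernoff's bound shows that batch $j$ fails with probability at most $\psi(u)^{n_j}$, where
$$\psi(u)=\mathbb Ee^{u(\zeta^2-\xi^2)}=\frac{\Phi(-\varsigma\sqrt{1+2u})}{\sqrt{1-4u^2}\;\Phi(-\varsigma)}.$$
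We have $\psi(0)=1$ and $\psi'(0)=-\varsigma\phi(\varsigma)/\Phi(-\varsigma)<0$. Hence $\psi(u)<1$ for some $u$, which proves the second claim.

For the example of [DJM23], $\varsigma=1$ gives $\psi(0.22)<0.81$, and $0.81^{500}<10^{-45}$. ∎

### B.2 Proof of Proposition 1.1

Inequalities below hold with probability tending to one, and $c,C$ denote positive constants. Put $h=\widehat\theta^1-\theta_0$, so that the second batch has direction $v=(e_1+h)/\|e_1+h\|$.

Apply the full reflection of Section 4 to the second batch, keeping its last row. This does not change least squares. On the event of success, the data become an i.i.d. sample $(X^*,y^*)$ of size $n-1$, which contains the first batch, together with one extra row
$$x_*=\sqrt D\,v+g_*,\qquad y_*=\langle x_*,\theta_0\rangle+\varepsilon_*.$$
Here $D=\|s_2\|^2-\|s_2'\|^2$, and $D/n\to\varsigma\phi(\varsigma)/(2\Phi(-\varsigma))>0$ in probability. By Lemma 2.4, given the scores and the other rows, $g_*\sim\mathsf N(0,I-vv^{\sf T})$ and $\varepsilon_*\sim\mathsf N(0,1)$.

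Let $W=X^{*\sf T}X^*$, and let $h^*$ be the least squares error on $(X^*,y^*)$. The Sherman–Morrison formula gives
$$\widehat\theta^{\sf LS}_1-1=h_1^*+\frac{(W^{-1}x_*)_1\,\big(\varepsilon_*-\langle x_*,h^*\rangle\big)}{1+\langle x_*,W^{-1}x_*\rangle}. \tag{9}$$

Since $\gamma<1/2$, the eigenvalues of $W$ and of the Gram matrix of the first batch lie in $[cn,Cn]$. The vectors $h$, $h^*$ and $nW^{-1}h$ have rotation-invariant laws and norms at most $C$. Their first coordinates are therefore $o_P(1)$.

Given $X^*$, the vectors $h^*$ and $h-h^*$ are independent centered Gaussians. Their covariances have norm at most $C/n$, and that of $h^*$ is $W^{-1}$. Hence
$$\langle h,h^*\rangle=\operatorname{tr}W^{-1}+o_P(1)\ge c.$$
It follows that $\langle v,h^*\rangle\ge c$ and $n(W^{-1}v)_1\ge c$.

Finally, $(W^{-1}g_*)_1=O_P(1/n)$, $\langle g_*,h^*\rangle=O_P(1)$ and $\|x_*\|^2\le Cn$. In (9), the first factor of the numerator is thus at least $c/\sqrt n$, the second is at most $-c\sqrt n$, and the denominator is at most $C$. Since $h_1^*=o_P(1)$, the claim follows. ∎

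## C Proof of Theorem 6.1

Constants $C$ depend only on $k$, $\kappa_0$ and $\mu$.

Lemma 2.4 holds with the same proof when $s$ is an $M\times k$ score matrix. Two matrices of equal size with the same Gram matrix differ by an orthogonal matrix on the left. So a matrix $O$ with orthonormal rows and $Os=s'$ exists in either of two cases:

- $M=N$ and $s'^{\sf T}s'=s^{\sf T}s$;
- $M\ge N+k$ and $s'^{\sf T}s'\preceq s^{\sf T}s$.

Start the pool with $2k+10$ reserve rows and move backward, maintaining the invariant of Appendix A.3 without labels. At round $t$, condition on $\mathcal F_{t-1}$ and append $z_t$ to a pool of size $m$. The Gram matrix of the scores is $S=\xi_t\xi_t^{\sf T}+W_m$, where $W_m$ is an independent standard $k\times k$ Wishart matrix with $m$ degrees of freedom. We reduce this round to the case of one score.

**A mixture with the same second moment.** Let $A=\int\xi\xi^{\sf T}d\nu_t$ and $q=\min(1,\kappa_t)$. Write
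$$A/q=I+\sum_{j=1}^ka_ju_ju_j^{\sf T},$$
with orthonormal $u_j$ and $0\le a_j\le C$. Define a label $L$ and a vector $\xi^*$ as follows.

- With probability $1-q$, set $L=0$ and $\xi^*=0$.
- For each $j\le k$, with probability $q/k$, set $L=j$ and draw $\xi^*\sim\mathsf N(0,I+ka_ju_ju_j^{\sf T})$.

Then $\mathbb E\xi^*\xi^{*\sf T}=A$ and $\mathbb E\|\xi^*\|^4\le C$. Let $s^*$ consist of the row $\xi^*$ followed by $m$ independent standard Gaussian rows, and let $S^*=s^{*\sf T}s^*$.

**The laws of $S$ and $S^*$ are close.** For $r\ge k+5$, the Wishart density $w_r(W)\propto(\det W)^{(r-k-1)/2}e^{-\operatorname{tr}W/2}$, extended by zero, is continuously differentiable. On its support,
$$\partial_{\xi\xi^{\sf T}}\log w_r=\tfrac12\big((r-k-1)\,\xi^{\sf T}W^{-1}\xi-\|\xi\|^2\big).$$
For fixed $\xi\ne0$, the ratio $\|\xi\|^2/\xi^{\sf T}W_r^{-1}\xi$ has the $\chi^2_{r-k+1}$ law [Mui82, Section 3.2]. The Cauchy–Schwarz inequality then gives
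$$\|\partial_{\xi\xi^{\sf T}}w_r\|_{L^1}\le\frac{\|\xi\|^2}{\sqrt{2(r-k-3)}}.$$
Write $w_m=w_{\lfloor m/2\rfloor}*w_{\lceil m/2\rceil}$ and put one derivative on each factor. This yields $\|\partial^2_{\xi\xi^{\sf T}}w_m\|_{L^1}\le C\|\xi\|^4/m$. By Taylor's formula, the densities of $S$ and $S^*$ are both within $C/m$ of $w_m-\partial_Aw_m$ in $L^1$.

**First stage.** Draw $S^*$ given $S$ from a maximal coupling, so that the event $E=\{S^*\ne S\}$ has probability at most $C/m$. Draw $(L,s^*)$ from its conditional law given $S^*$. On $E$, append reserve rows in groups of $k$, at least one group, until the Gram matrix of the scores dominates $S^*$. Then rotate the scores to $s^*$.

Each group raises the Gram matrix by at least its own smallest eigenvalue times $I$. By (4), the expected number of rows read is at most $C\,\mathbb E[\mathbf 1_E(1+\|S^*-S\|)]$.

To bound this, use $\|S-mI\|\le\|\xi_t\|^2+\|W_m-mI\|$. The Cauchy–Schwarz inequality gives $\mathbb E[\mathbf 1_E\|\xi_t\|^2]\le C/\sqrt m$. Bernstein's inequality, applied to each entry, gives
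$$\mathbb E\big(\|W_m-mI\|-C\sqrt{m\log m}\big)_+\le C/m.$$
Hence $\mathbb E[\mathbf 1_E\|W_m-mI\|]\le C\sqrt{(\log m)/m}$. The same bounds apply to $S^*$. The first stage thus reads at most $C\sqrt{(\log m)/m}$ rows on average.

**Second stage.** By Lemma 2.4, given $L$, the pool now consists of $m$ i.i.d. $P_0$ rows and an independent first row with scores $\xi^*$. As in Appendix A.3, the unread reserve is i.i.d. and independent of $L$ and the pool.

- If $L=0$, replace the first row by a reserve row. This happens with probability $(1-\kappa_t)_+$.
- If $L=j$, the first row is selected in the single direction $V_tu_j$, with score law $\mathsf N(0,1+ka_j)$. Apply Steps 2–5 of backward rotation with $\lambda=1$. By (7), this reads at most $C/\sqrt m$ rows on average.

In both cases the new pool has $m+1$ rows that are i.i.d. $P_0$ given $\mathcal F_{t-1}$ and $L$, and the unread reserve remains independent of it. The induction therefore continues. At the end, return the first $n$ rows. Summing the costs over $t$ proves the theorem. ∎
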